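# Limits of Necessary Optimality Conditions for Closed-Loop Minimax Solutions of Multistage Games

Claude

*Autonomous unpublished manuscript*

The two-sided maximum principle for zero-sum multistage games, with smooth data and regular state-dependent control regions, is shown to hold for closed-loop saddle points whose strategies are merely continuous at the points of the trajectory. Without continuity it fails, and no comparably short system of polynomial conditions can replace it.

Namely, we construct an open set of linear $K$-stage games with quadratic costs, box constraints, fixed dimensions and weights depending on $K$, in which the opponents choose $d$ numbers per stage and the minimax control is unique. Any necessary conditions of bounded degree with fewer than $c\,2^{dK}$ unknowns and relations accept all but a doubly exponentially small part of a square of initial states and first control values. The order $2^{dK}$ is sharp. For linear costs and polyhedral state-dependent regions, an exponential lower bound holds already with three state variables.

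## 1. INTRODUCTION

Necessary optimality conditions replace a multistage game by a boundary-value problem with a few multipliers per stage. For zero-sum games such conditions go back to Blaquière, Gérard and Leitmann [2]. Doležal [1] derived them for the equilibrium, minimax and noninferior solutions of $N$-player games with state-dependent control regions. His closed-loop equilibrium conditions [1, Theorem 2] assume continuously differentiable strategies. His minimax conditions [1, Theorem 3] concern a saddle point, and their statement does not repeat this hypothesis. Differentiable strategies are also assumed in the recent conditions of Laine et al. [3, Theorem 2.3] for constrained feedback equilibria.

When several responses of the opponents are equally bad, one uses a family of adjoint trajectories, as in Vinter [4]. For linear systems with convex costs, the scenario tree of Scokaert and Mayne [5] gives an exact finite formulation, whose size is exponential in the horizon. For polyhedral costs there is a piecewise affine minimax strategy [6]. Related robust problems are NP-hard [7], but this does not exclude short *necessary* conditions, since nonconvex quadratic programming has them. I know of no earlier lower bound on the size of conditions that are only required to be necessary.

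We determine how far the minimax conditions of [1] can be extended.

- For a saddle point, differentiability can be weakened to continuity along the trajectory (Theorem 1).
- With unrestricted strategies, there are box-constrained linear-quadratic games in which polynomial necessary conditions of bounded degree exclude almost nothing until they are as large, up to a constant factor, as the whole scenario tree (Theorem 2). At that size exact conditions exist, provided the cost is also convex in the opponents' controls (Theorem 3).
- For linear costs, polyhedral regions and a scalar opponent, three is the least state dimension in which the minimax strategy can need doubly exponentially many affine pieces (Theorem 4).

Theorem 2 is the main result. It uses no complexity hypothesis and allows arbitrary real coefficients in the conditions. It holds on an open set of games, so a genericity assumption cannot remove it.

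Several ideas are borrowed. The proof of Theorem 1 uses an auxiliary motion in the spirit of the guide of Krasovskii and Subbotin [8]. Composing a relation exponentially often by alternating quantifiers is the device of Davenport and Heintz [9], applied to the tent map in [10]. Their formulas are nonconvex, whereas our player must face a convex problem. The convex relaxation we use is related to deformed products [11] and to the tent series for the parabola in [12]. Lower bounds by counting components and oscillations appear in [13] and [14].

Section 2 recalls two algebraic estimates, and Section 3 defines the game and the size of a system of conditions. Section 4 treats continuous strategies. Sections 5 and 6 contain the lower bounds, and Section 7 gives two small examples.

## 2. BASIC FACTS FROM REAL ALGEBRAIC GEOMETRY

By a *formula* we mean a Boolean combination of polynomial equations and inequalities with real coefficients.

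**Fact A** (Basu, Pollack and Roy [15]). A subset of $E^\nu$ defined by a formula with $\ell$ polynomials of degree at most $D$ has at most

$$\sum_{j=0}^{\nu}\binom{\ell}{j}4^jD(2D-1)^{\nu-1}\le(5D)^{\nu+\ell}\tag{2.1}$$

connected components. The same bound therefore holds for its projections.

**Fact B** (Renegar [16]). Let a formula with one free variable contain at most $S$ polynomials of degree at most $D$. Let it be preceded by $\kappa$ blocks of quantifiers, each on at most $S$ variables. Then it has a quantifier-free equivalent in which the number and degrees of the polynomials are at most

$$(2SD)^{cS^\kappa},\qquad c=c(\kappa).\tag{2.2}$$

After enlarging $c$, (2.2) also bounds the number of components of the subset of $E^1$ so defined.

## 3. FORMULATION OF THE MINIMAX PROBLEM

As in [1], the opponents of player 1 are merged into one maximizing player 2. The game is

$$x_{k+1}=f_k(x_k,u_k,v_k),\qquad J=g(x_K)+\sum_{k=0}^{K-1}h_k(x_k,u_k,v_k),\tag{3.1}$$

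with $x_k\in E^n$, $u_k\in U_k^1(x_k)\subset E^m$ and $v_k\in U_k^2(x_k)\subset E^d$, where

$$U_k^i(x)=\{w\mid Q_k^i(x,w)=0,\ q_k^i(x,w)\le0\}.\tag{3.2}$$

If each of $N-1$ opponents has a scalar control, then $d=N-1$.

**Definition 1.** Closed-loop strategies are sequences of arbitrary functions $\varphi_k(x)\in U_k^1(x)$ and $\psi_k(x)\in U_k^2(x)$. For a given $x_0$, the strategy $\varphi$ is *minimax* if it minimizes $\sup_\psi J(\varphi,\psi)$. We then call $\varphi_0(x_0)$ a *minimax control*. A pair is a *saddle point* if $J(\varphi,\psi')\le J(\varphi,\psi)\le J(\varphi',\psi)$ for all $\varphi',\psi'$.

In Sections 5 and 6 all extrema are attained in the recursion

$$V_K=g,\qquad V_k(x)=\min_u\max_v\,[h_k(x,u,v)+V_{k+1}(f_k(x,u,v))].\tag{3.3}$$

Denote the inner maximum for $k=0$ by $\Phi(x_0,u)$. After the first control $u$, player 1 can guarantee $\Phi(x_0,u)$ by choosing minimizers, and player 2 can force it by choosing maximizers. Hence the minimax controls are exactly the minimizers of $\Phi(x_0,\cdot)$.

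**Definition 2.** A *system of conditions* is a formula in $x_0$ and $\nu$ real unknowns, among which are the components of $u_0$. If it contains $\ell\ge1$ polynomials of degree at most $D$, it has *size* $S=\nu+\ell$ and *degree* $D$. Its coefficients may depend on the game in any way, but not on $x_0$. The system is *necessary* if, for every $x_0$, every minimax control extends to a solution.

The other unknowns may be states, controls, multipliers, feedback gains or further trajectories. For polynomial data of fixed degree and dimensions, the conditions of [1, Theorem 3] have size $O(K)$ and bounded degree.

We also consider systems *with $\kappa$ blocks*. Here the unknowns are quantified in $\kappa$ blocks, the first being existential and containing $u_0$. This covers maximum conditions and second-order conditions, which quantify over all controls or all directions.

**Definition 3.** A pair $(y,p)\in[0,1]^2$ is *rejected* if the system has no solution in which $x_0=(y,0,\dots,0)$ and the first component of $u_0$ is $p$.

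The rejected set is semialgebraic. If the minimax control is unique, necessary and sufficient conditions reject a set of area 1.

**Lemma 1.** Let $\bar p$ be continuous on $[0,1]$, and let $\bar p(y)$ be the first component of a minimax control at $(y,0,\dots,0)$. Suppose that for an integer $M\ge3$,

$$|\bar p(i/M)-(i\bmod2)|<1/M,\qquad i=0,\dots,M.\tag{3.4}$$

Then a necessary system of size $S$ and degree $D$ rejects an area of at most $3(5D)^S/M$. With $\kappa$ blocks, the area is at most $(2SD)^{cS^\kappa}/M$, where $c=c(\kappa)$.

*Proof.* Fix $p\in[1/M,1-1/M]$. By continuity, $\bar p$ takes the value $p$ in every interval $(i/M,(i+1)/M)$. So each of these intervals contains an accepted $y$, and an interval of rejected $y$ has length at most $2/M$.

By Fact A, the accepted $y$ form at most $B=(5D)^S$ intervals. The rejected ones therefore form at most $B+1$. Integrating over $p$ and adding the two omitted strips gives an area of at most $2(B+2)/M\le3B/M$. For $\kappa$ blocks use Fact B. ∎

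## 4. NECESSARY OPTIMALITY CONDITIONS FOR CONTINUOUS STRATEGIES

We use two of the three assumptions of [1]. Directional convexity is not needed.

**Assumption 1.** The functions in (3.1) and (3.2) are continuously differentiable.

**Assumption 2.** At each point of the play considered, the gradients of a player's equality constraints and active inequality constraints with respect to his own control are linearly independent.

Put $H_{k+1}=-h_k+\lambda_{k+1}f_k$ and

$$L_k=H_{k+1}+\zeta_k^1Q_k^1+\xi_k^1q_k^1-\zeta_k^2Q_k^2-\xi_k^2q_k^2.\tag{4.1}$$

**Theorem 1.** Let $(\varphi,\psi)$ be a saddle point for one initial state $x_0$, with play $(\bar x_k,\bar u_k,\bar v_k)$. Let Assumptions 1 and 2 hold, and let $\varphi_k,\psi_k$ be continuous at $\bar x_k$ for $k=1,\dots,K-1$. Then there are row-vectors $\lambda_k,\zeta_k^i,\xi_k^i$ such that along the play

(a) $\lambda_k=\partial L_k/\partial x$ for $k=1,\dots,K-1$, and $\lambda_K=-\partial g/\partial x$;

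(b) $\partial L_k/\partial u=0$ and $\partial L_k/\partial v=0$ for $k=0,\dots,K-1$;

(c) $\xi_k^i\le0$ and $\xi_k^iq_k^i=0$ for $i=1,2$ and $k=0,\dots,K-1$.

These are the conditions of [1, Theorem 3], with the sign of the opponents' multipliers in its condition (c) made to agree with its condition (a).

*Proof.* We first straighten the regions. Let $\Theta_k^1(x,u)\in E^m$ consist of $Q_k^1$, the active components of $q_k^1$, and linear functions of $u-\bar u_k$ that make $\partial\Theta_k^1/\partial u$ invertible. Near the play, the equation $a=\Theta_k^1(x,u)$ has a $C^1$ solution $u=\hat u_k(x,a)$. This control is admissible exactly when $a$ lies in a cone $\mathcal A_k$ independent of $x$. The three groups of components in $\mathcal A_k$ are respectively zero, nonpositive and free. Define $\Theta_k^2$, $\hat v_k(x,b)$ and $\mathcal B_k$ in the same way.

For sequences $a=(a_k)$ and $b=(b_k)$, let $G(a,b)$ be the cost of playing $\hat u_k(x_k,a_k)$ and $\hat v_k(x_k,b_k)$. This function is $C^1$ near the origin.

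Fix a stage $l$, a vector $\delta\in\mathcal A_l$ and a small $\varepsilon>0$. We construct two plays, $x$ and $x'$, simultaneously. Put $a_k=0$ and $b_k=0$ for $k\le l$, and

$$a_k=\Theta_k^1(x_k',\varphi_k(x_k')),\qquad b_k=\Theta_k^2(x_k,\psi_k(x_k)),\qquad k>l.\tag{4.2}$$

The play $x'$ uses $(a,b)$. The play $x$ uses $(a^\varepsilon,b)$, where $a^\varepsilon$ is $a$ with $a_l$ replaced by $\varepsilon\delta$. By continuity and induction on $k$, both plays are well defined for small $\varepsilon$, and $(a,b)\to0$ as $\varepsilon\to0$.

All the controls used are admissible. In $x$ player 2 follows $\psi$, and in $x'$ player 1 follows $\varphi$. The saddle point inequalities give

$$G(a^\varepsilon,b)\ge J(\varphi,\psi)\ge G(a,b).$$

Apply the mean value theorem, divide by $\varepsilon$ and let $\varepsilon\to0$. We find that $\mu_l^1=\partial G(0,0)/\partial a_l$ is nonnegative on $\mathcal A_l$. Symmetrically, $\mu_l^2=-\partial G(0,0)/\partial b_l$ is nonnegative on $\mathcal B_l$. Thus $\mu_k^i=(\zeta_k^i,\xi_k^i,0)$ with $\xi_k^i\le0$. Giving zero multipliers to the inactive constraints, we obtain (c).

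Finally, put $\tilde H_{k+1}(x,a,b)=H_{k+1}(x,\hat u_k(x,a),\hat v_k(x,b))$. Define $\lambda_K=-\partial g/\partial x$ and $\lambda_k=\partial\tilde H_{k+1}/\partial x$ along the play. The chain rule gives $\partial\tilde H_{k+1}/\partial a=-\mu_k^1$ and $\partial\tilde H_{k+1}/\partial b=\mu_k^2$. Differentiating the identity $H_{k+1}=\tilde H_{k+1}(x,\Theta_k^1,\Theta_k^2)$ in $x$, $u$ and $v$ yields (a) and (b). ∎

## 5. LINEAR GAMES WITH QUADRATIC COSTS AND BOUNDED CONTROLS

Consider the games of [1, Section 6] with the control bounds of [1, Example 3]:

$$f_k=A_kx+B_k^1u+B_k^2v+e_k,\qquad u\in[0,1]^m,\quad v\in[0,1]^d,\tag{5.1}$$

$$h_k=|z_k-C_kx|^2+u^TR_ku+v^TR_k'v,\qquad g=|z_K-C_Kx|^2.\tag{5.2}$$

Here $R_k$ is positive definite and $R_k'$ is symmetric.

By induction in (3.3), each $V_k$ is convex in $x$ and jointly continuous in $x$ and the data. Moreover, $\Phi$ is strictly convex in $u$. The minimax control is therefore unique, and it depends continuously on $x_0$ and the data.

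**Theorem 2.** For every $d\ge1$ there are dimensions $n,m$ with the following property. For each $K\ge2$ there is a nonempty open set of games (5.1), (5.2) in which every necessary system of size $S$ and degree $D$ rejects an area of at most

$$3\,(5D)^S\,2^{-T},\qquad T=2^{dK}.\tag{5.3}$$

In particular, the area is at most $3\cdot2^{-T/2}$ if $S\le T/(2\log_2 5D)$. With $\kappa$ blocks, the area is at most $(2SD)^{cS^\kappa}2^{-T}$, where $c=c(\kappa)$. The open set contains a game with all $R_k'=0$.

The set thus also contains games with negative definite $R_k'$, the sign assumed for the minimax solution in [1].

For the proof, let $\tau(a)=\min(2a,2-2a)$ on $[0,1]$. Its iterates are $\tau^i(a)=\operatorname{dist}(2^ia,2\mathbb Z)$. Define a convex relation $\rho$ on the unit square by

$$(a,b)\,\rho\,(a',b')\iff a'\le2a,\quad a'\le2-2a,\quad4b\le a'+b',\tag{5.4}$$

and let $\rho^i$ be its $i$-fold composition. Put $F_0=0$ and $F_{i+1}=(\tau+F_i\circ\tau)/4$.

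**Lemma 2.** We have $(a,F_i(a))\,\rho^i\,(\tau^i(a),0)$. If $(a,b)\,\rho^i\,(p,0)$, then $b\le F_i(a)$, and equality implies $p=\tau^i(a)$.

*Proof.* By induction, $0\le F_i\le1/3$ and $F_i$ has Lipschitz constant at most $1-2^{-i}$. So $a+F_i(a)$ is strictly increasing.

The first assertion follows from the definition of $F_i$. The second is clear for $i=0$. If $(a,b)\,\rho\,(a',b')$ and $(a',b')\,\rho^i\,(p,0)$, then

$$4b\le a'+b'\le a'+F_i(a')\le\tau(a)+F_i(\tau(a))=4F_{i+1}(a).$$

Equality forces $b'=F_i(a')$ and $a'=\tau(a)$, which completes the induction. ∎

*Proof of Theorem 2.* Player 1 will claim that two points are related by $\rho^T$. At each stage he divides his claim into $\beta=2^d$ shorter claims, and the opponents select the one he must defend.

*Step 1: the game.* Let $\omega_1,\dots,\omega_\beta$ be the vertices of $[0,1]^d$. Let $\Delta_j(s)$ be the affine function equal to $|s-\omega_j|_1$ on this cube. It vanishes at $\omega_j$ and is at least 1 at the other vertices.

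A *chain* is a sequence $c=(c^0,\dots,c^\beta)$ of points of $[0,1]^2$. The control is $u=(c,w)$, where $w$ is a vector of slacks. The state is $x=(y,\hat c,s,r)$, where $\hat c$ stores the preceding chain, $s$ the opponents' preceding control, and $r$ a residual. We ask the following of the new chain.

- At $k=0$: $c^0=(y,b)$ and $c^\beta=(p,0)$, where $b$ and $p$ denote the two unrestricted coordinates.
- At $1\le k\le K-1$: $|c^0-\hat c^{j-1}|_\infty\le\Delta_j(s)$ and $|c^\beta-\hat c^j|_\infty\le\Delta_j(s)$ for $j=1,\dots,\beta$.
- At $k=K-1$, in addition: $c^{j-1}\rho\,c^j$ for $j=1,\dots,\beta$.

Write the requirements of stage $k$ as affine inequalities $\Gamma_k(x,c)\le0$. After padding with zeros, their number depends only on $d$. Let $\Lambda$ bound the absolute values of their components when $y,\hat c,s,c$ range over unit cubes. Order the control so that $p$ is its first component.

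The requirements are enforced only by a penalty. The dynamics and cost are

$$x_{k+1}=\bigl(y,\ c_k,\ v_k,\ \Gamma_k(x_k,c_k)+\Lambda w_k\bigr),\tag{5.5}$$

$$J_\varepsilon=\sum_{k=1}^K|r_k|^2+\varepsilon(1-b)^2+\varepsilon^2\sum_{k=0}^{K-1}|u_k|^2.\tag{5.6}$$

Here $b$ belongs to the first chain and is thus a coordinate of $x_1$. For $\varepsilon>0$ this is a game (5.1), (5.2) with $R_k'=0$. An admissible slack can make $r_{k+1}=0$ exactly when $c_k$ meets the requirements. Write $\Phi_\varepsilon(y,u)$ for $\Phi$ at $x_0=(y,0,\dots,0)$.

*Step 2: the case $\varepsilon=0$.* The functions $V_k$ are nonnegative and convex, so the maxima in (3.3) are attained at vertices. Let $1\le k\le K-1$, and consider a state in which $\hat c$ is a chain and $s=\omega_j$. We claim that

$$V_k(x)=0\iff r=0\ \text{ and }\ \hat c^{j-1}\,\rho^{\beta^{K-k}}\,\hat c^j.\tag{5.7}$$

For $s=\omega_j$, the second requirement says precisely that $c^0=\hat c^{j-1}$ and $c^\beta=\hat c^j$. For $k=K-1$, the third requirement then gives (5.7). For smaller $k$, the value is zero exactly when $r=0$ and some chain with these endpoints leads to value zero for every vertex. By induction, this means that each of its $\beta$ links belongs to $\rho^{\beta^{K-k-1}}$. This proves (5.7).

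The same argument at $k=0$ shows that a control with coordinates $b,p$ and with $\Phi_0(y,u)=0$ exists if and only if

$$(y,b)\,\rho^T\,(p,0),\qquad T=\beta^K.\tag{5.8}$$

*Step 3: small $\varepsilon$.* The last sum in (5.6) lies in $[0,mK]$ in every play. Hence

$$0\le\Phi_\varepsilon(y,u)-\Phi_0(y,u)-\varepsilon(1-b)^2\le mK\varepsilon^2.$$

By Lemma 2 and (5.8), some control has $\Phi_0=0$ and $b=F_T(y)$. Comparing with it, the minimax control $u_\varepsilon(y)$ satisfies

$$\Phi_0(y,u_\varepsilon)+\varepsilon(1-b_\varepsilon)^2\le\varepsilon(1-F_T(y))^2+mK\varepsilon^2.\tag{5.9}$$

Let $\varepsilon_i\to0$, $y_i\to y$ and $u_{\varepsilon_i}(y_i)\to u$. By (5.9) and continuity, $\Phi_0(y,u)=0$ and $b\ge F_T(y)$. By (5.8) and Lemma 2, $p=\tau^T(y)$. Compactness now shows that the first component of $u_\varepsilon(y)$ tends to $\tau^T(y)$ uniformly on $[0,1]$.

Fix $\varepsilon>0$ for which the error is less than $2^{-T}$. Then (3.4) holds with $M=2^T$. These are finitely many strict inequalities, so they persist under small changes of all the data. Lemma 1 completes the proof. ∎

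The bound is not caused by the absence of a saddle point.

**Corollary.** For $d\ge1$ and $K\ge2$ there is a two-player zero-sum game (5.1), (5.2) with $2K$ stages that satisfies all three assumptions of [1] and has a closed-loop saddle point for every $x_0$. The bounds of Theorem 2 hold for every system of conditions satisfied by the first controls of its saddle points.

*Proof.* Split each stage of (5.5), (5.6) in two. First, player 1 moves the state to $A_kx+B_k^1u+e_k$ and pays the original stage cost. Then player 2 adds $B_k^2v$, while the control of player 1 only incurs the cost $|u|^2$. The function $\Phi$ is unchanged.

Each bracket in (3.3) is now a function of $u$ plus a function of $v$. Pointwise minimizers and maximizers therefore form a saddle point. The strategy of player 1 in any saddle point is minimax, so it starts with the unique minimax control, and Lemma 1 applies as before.

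Smoothness and linear independence are clear. The dynamics are affine, and the stage cost (with $g\circ f$ added at the last stage) is convex in $u$ and independent of $v$. This gives directional convexity for both players. ∎

Saddle points are the equilibria of this game. The corollary thus also limits any extension of [1, Theorem 2] to unrestricted strategies.

For the matching upper bound we record the Kuhn–Tucker conditions of the scenario tree of [5]. Let $\alpha$ range over words of length at most $K$ in the vertices $\omega$, and call the words of length $K$ leaves. Write $[0,1]^m$ as $q(u)\le0$. Attach to each word of length $k<K$ a control $u_\alpha$ with $q(u_\alpha)\le0$. Put $x_\emptyset=x_0$ and $x_{\alpha\omega}=f_k(x_\alpha,u_\alpha,\omega)$. Let $J_\alpha$ be the cost of the play ending at the leaf $\alpha$.

**Theorem 3.** Let all $R_k'$ be positive semidefinite. Then $u_\emptyset$ is the minimax control if and only if it extends to such a tree with numbers $\gamma,\pi_\alpha$ and row-vectors $\lambda_\alpha,\xi_\alpha$ satisfying

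(a) $\pi_\alpha\ge0$, $\pi_\emptyset=1$, and $\pi_\alpha=\sum_\omega\pi_{\alpha\omega}$ except at leaves;

(b) at leaves, $J_\alpha\le\gamma$, $\pi_\alpha(\gamma-J_\alpha)=0$ and $\lambda_\alpha=-\pi_\alpha\,\partial g/\partial x$;

(c) at words of length $k<K$, $\xi_\alpha\le0$, $\xi_\alpha q(u_\alpha)=0$ and

$$\lambda_\alpha=-\pi_\alpha\frac{\partial h_k}{\partial x}+\sum_\omega\lambda_{\alpha\omega}A_k,\qquad
-\pi_\alpha\frac{\partial h_k}{\partial u}+\sum_\omega\lambda_{\alpha\omega}B_k^1+\xi_\alpha\frac{\partial q}{\partial u}=0.$$

This system has degree 3 and size $O((n+m)2^{dK})$.

*Proof.* The brackets in (3.3) are convex in $v$, so only vertices matter. Distinct subtrees have separate controls. Hence $\Phi(x_0,u_\emptyset)$ is the minimum of $\max_\alpha J_\alpha$ over the remaining controls.

Minimizing $\gamma$ subject to $J_\alpha\le\gamma$, the bounds and the dynamics is a convex program satisfying Slater's condition. Its Kuhn–Tucker conditions are (a)–(c), with $\pi_\alpha$ at an inner word defined as the sum over the leaves below it. There are fewer than $2\cdot2^{dK}$ words. ∎

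Fix $D\ge3$ and the dimensions of Theorem 2. Among games with positive semidefinite $R_k'$, the worst-case size needed to reject even a fixed positive area is therefore $\Theta(2^{dK})$. The same order suffices to reject every nonoptimal control.

## 6. POLYHEDRAL STATE-DEPENDENT CONTROL REGIONS

Call a game *polyhedral* if it has the following form.

- The dynamics are affine and $v\in[0,1]$.
- Each $U_k^1(x)$ is given by at most $s$ affine inequalities in $(x,u)$.
- Each $h_k$ is a linear function of $u$, and $g=0$.
- The minima in (3.3) exist for all $x$.

The functions $V_k$ are then convex.

**Theorem 4.** (a) In a polyhedral game with $n\le2$, there are at most $(12\cdot2^s)^K$ affine functions such that, at every $x_0$, one of them gives a minimax control.

(b) Let $r\ge1$, $K=3r+1$ and $M=3^{2^{r-1}}$. There is a polyhedral game with $n=m=3$ and $s=12$ in which at least $M$ affine functions are needed. In this game every necessary system of size $S$ and degree $D$ rejects an area of at most $3(5D)^S/M$.

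*Proof of (a).* Suppose $V_{k+1}$ is a maximum of $P$ affine functions. The epigraph $\mathcal E$ of $\max\{V_{k+1}(z),V_{k+1}(z+B_k^2)\}$ has at most $2P$ facets and dimension at most 3. By Euler's formula it has at most $12P$ nonempty faces.

The value $V_k(x)$ is the minimum of $h_k(u)+t$ subject to $u\in U_k^1(x)$ and $(A_kx+B_k^1u+e_k,t)\in\mathcal E$. It is attained on a minimal face of this feasible set. Such a face is the full solution set of its active constraints, taken as equations. The least-norm solution is an affine function of $x$ determined by the active set, and there are at most $2^s\cdot12P$ active sets.

Thus both a minimizer and $V_k$ are selections from that many affine functions. Being convex, $V_k$ is a maximum of at most that many. Induction from $V_K=0$ proves (a).

*Proof of (b).* For odd $\mu\ge3$ and $y\in[0,1]$ put

$$\sigma_\mu(y)=\operatorname{dist}(\mu y,2\mathbb Z),\qquad P_\mu(y)=y^2+\mu^{-2}\sigma_\mu(y)(2-\sigma_\mu(y)).$$

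The function $P_\mu$ is the piecewise linear interpolant of $y^2$ on the grid $(2/\mu)\mathbb Z$. Its slopes on $[0,1]$ lie in $(0,2]$, and they are less than 2 on $[0,1-1/\mu]$. Also, $\sigma_\mu(1-y)=1-\sigma_\mu(y)$ and $\sigma_\mu\circ\sigma_\mu=\sigma_{\mu^2}$. Writing $\sigma=\sigma_\mu(y)$, we define and compute

$$\begin{aligned}W(y,p)&=\max\{P_\mu(y)-2p\mu^{-2},\ P_\mu(1-y)+2y-1-\mu^{-2}\}\\&=y^2+\mu^{-2}\bigl(2\max(\sigma-p,0)-\sigma^2\bigr).\end{aligned}\tag{6.1}$$

In particular, $W(p,0)=P_\mu(p)$. By the slope bounds, $2\max(\sigma-p,0)+P_\mu(p)$ is minimized at $p=\sigma$, uniquely if $\sigma\le1-1/\mu$. Hence

$$\min_{p\in[0,1]}\,[W(y,p)+\mu^{-2}W(p,0)]=y^2+\mu^{-2}(P_\mu(\sigma)-\sigma^2)=P_{\mu^2}(y).\tag{6.2}$$

We realize (6.2) by a round of three stages. A cost that is a maximum of affine functions is represented by a control $w$, which is paid and is constrained to be at least each of them. Unused control components lie in $[0,1]$.

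Suppose that the value after the round, at the states $(y,0,0)$ with $y\in[0,1]$, is $P_\mu(y)$. Let $\theta=1/(\mu^2+1)$. Let $L$ be a Lipschitz constant of $W$ on $[0,1]^2$ in the maximum norm, and let $\Lambda$ be large. We describe the stages backwards.

*Third stage.* At the state $(a,b,t)$ the player chooses $y'\in[0,1]$, moves to $(y',0,0)$ and pays

$$\max\{2|y'-a|-2b\mu^{-2}-\Lambda t,\ \ 2|y'-1+a|+2a-1-\mu^{-2}-\Lambda(1-t)\}.$$

For $a,b\in[0,1]$, the first term dominates at $t=0$ and the second at $t=1$. Since $P_\mu$ is 2-Lipschitz, the two resulting values are the two terms of the maximum defining $W(a,b)$. By convexity, the largest value over $t\in[0,1]$ is $W(a,b)$.

*Second stage.* At the state $(y,p,t)$ the player chooses $\eta\in[0,1]^2$, moves to $(\eta,v)$ and pays

$$\max\{L|\eta-(y,p)|_\infty-\theta t,\ \ L|\eta-(p,0)|_\infty+(1-\theta)t\}.$$

For $y,p\in[0,1]$, put $W_0=W(y,p)$ and $W_1=W(p,0)$. The value is at least both $W_0-\theta t$ and $W_1+(1-\theta)t$. It equals the former for $t\le-L$ and the latter for $t\ge L$.

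*First stage.* At the state $(y,0,0)$ the player chooses $p\in[0,1]$ and $t\in[-\Lambda,0]$, and moves without cost to $(y,p,t+\Lambda v)$. His worst-case cost is at least

$$\max\{W_0-\theta t,\ W_1+(1-\theta)(t+\Lambda)\}\ge(1-\theta)W_0+\theta W_1+\theta(1-\theta)\Lambda.$$

The choice $t=W_0-W_1-(1-\theta)\Lambda$ attains the right-hand side, because for large $\Lambda$ it has $t\le-L$ and $t+\Lambda\ge L$. By (6.2), the value before the round is $(1-\theta)P_{\mu^2}(y)$ plus a constant, and the optimal $p$ are those of (6.2).

Rounds can be concatenated, since a positive factor in the continuation value is matched by scaling the costs of the preceding round. Take $r$ rounds, followed by one stage with cost $P_3(y)=\max\{2y/3,\,2y-8/9\}$. No stage uses more than 12 inequalities.

The first round has $\mu=M$. Thus $\sigma_M(y)$ is the first component of a minimax control, and of every minimax control when $\sigma_M(y)\le1-1/M$. Its $M$ distinct affine pieces must all occur, and Lemma 1 gives the area bound. ∎

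The regions in (b) satisfy Slater's condition, but they do not satisfy the linear independence assumption everywhere.

## 7. ILLUSTRATIVE EXAMPLES

All variables in this section are scalars. Controls that are not displayed have no effect.

**Example 1.** Continuity cannot be omitted from Theorem 1, even for one player. Let $K=3$, let all controls lie in $[0,1]$, and put

$$x_0=-1,\quad x_1=x_0+u_0,\quad x_2=x_1+v_1,\quad x_3=x_2,\qquad J=\tfrac12u_0^2+x_2^2.$$

All three assumptions of [1] hold. The moves alternate, so a saddle point exists, and player 1 may use a constant strategy.

His worst-case cost is $\frac12u_0^2+(|u_0-\frac12|+\frac12)^2$. Every saddle point therefore has $u_0=\frac12$ and $x_2=\pm\frac12$. Condition (a) of Theorem 1 gives $\lambda_1=-2x_2=\mp1$, while (b) demands $\lambda_1=\frac12$. So [1, Theorem 3] does need a regularity hypothesis on the strategies. Stationarity is restored by using both worst-case plays, with weight $\frac34$ for $x_2=-\frac12$ and weight $\frac14$ for $x_2=\frac12$.

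**Example 2.** The zero-sum structure is also essential. Let $K=2$ and $x_1=u_0$, and let two unconstrained players minimize the same cost $-u_0+u_0^2+v_1^2$. The continuous strategies $u_0=0$ and $\psi_1(x)=|x|^{1/2}$ form an equilibrium.

At stage 1 the Hamiltonian has zero derivative in $v$. Whatever number replaces the derivative of $\psi_1$ in [1, Theorem 2], the adjoint equation of player 1 gives $\lambda_1=0$. His stationarity condition at stage 0 demands $\lambda_1=-1$.

## 8. CONCLUDING REMARKS

Under Assumptions 1 and 2, one adjoint trajectory suffices for a saddle point in continuous strategies. With unrestricted strategies, a polynomial necessary condition of bounded degree may have to be as large as the scenario tree before it excludes an appreciable set of controls. Any fixed number of quantifier blocks still leaves an exponential lower bound.

The weights in Theorems 2 and 4 depend on $K$ and are badly scaled. This is immaterial for a principle asserted for all data, as those of [1] are. The theorems do not, however, bound the effort needed to approximate the security level of a well-conditioned game. It also remains open whether polyhedral games with one or two state variables always have exact conditions of polynomial size.

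## REFERENCES

[1] J. Doležal: Necessary optimality conditions for N-player nonzero-sum multistage games. Kybernetika *12* (1976), 4, 268–295.

[2] A. Blaquière, F. Gérard, G. Leitmann: Quantitative and Qualitative Games. Academic Press, New York 1969.

[3] F. Laine, D. Fridovich-Keil, C.-Y. Chiu, C. Tomlin: The computation of approximate generalized feedback Nash equilibria. SIAM J. Optim. *33* (2023), 294–318.

[4] R. B. Vinter: Minimax optimal control. SIAM J. Control Optim. *44* (2005), 939–968.

[5] P. O. M. Scokaert, D. Q. Mayne: Min-max feedback model predictive control for constrained linear systems. IEEE Trans. Automat. Control *43* (1998), 1136–1142.

[6] A. Bemporad, F. Borrelli, M. Morari: Min-max control of constrained uncertain discrete-time linear systems. IEEE Trans. Automat. Control *48* (2003), 1600–1606.

[7] A. Ben-Tal, A. Goryashko, E. Guslitzer, A. Nemirovski: Adjustable robust solutions of uncertain linear programs. Math. Programming *99* (2004), 351–376.

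[8] N. N. Krasovskii, A. I. Subbotin: Game-Theoretical Control Problems. Springer-Verlag, New York 1988.

[9] J. H. Davenport, J. Heintz: Real quantifier elimination is doubly exponential. J. Symbolic Comput. *5* (1988), 29–35.

[10] C. W. Brown, J. H. Davenport: The complexity of quantifier elimination and cylindrical algebraic decomposition. In "Proceedings of ISSAC 2007", 54–60.

[11] N. Amenta, G. M. Ziegler: Deformed products and maximal shadows of polytopes. Contemp. Math. *223* (1999), 57–90.

[12] D. Yarotsky: Error bounds for approximations with deep ReLU networks. Neural Networks *94* (2017), 103–114.

[13] M. Ben-Or: Lower bounds for algebraic computation trees. In "Proceedings of STOC 1983", 80–86.

[14] M. Telgarsky: Benefits of depth in neural networks. In "Proceedings of COLT 2016", 1517–1539.

[15] S. Basu, R. Pollack, M.-F. Roy: On the Betti numbers of sign conditions. Proc. Amer. Math. Soc. *133* (2005), 965–974.

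[16] J. Renegar: On the computational complexity and geometry of the first-order theory of the reals, I–III. J. Symbolic Comput. *13* (1992), 255–352.
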